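# The Output Law of Sequential Replica-Exchange Steering for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual preconditioned Crank–Nicolson steering (RpCN) guides a diffusion model by running pCN updates and replica exchanges inside every denoising step. It is derived for exact potentials but run with plug-in ones, and the effect of its temperature ladder on the output has not been determined. We identify the output law when the look-ahead reward is constant along the probability flow. This covers flow-map look-ahead on arbitrary bounded data and Tweedie look-ahead under symmetry. For small steps and large initial noise, the replicas follow the product of their intended targets multiplied by a permanent raised to the power $\theta=1-2(1-\lambda^2)^{M/2}$, where $M$ is the number of pCN updates and $\lambda$ is their step size. The sampler is therefore consistent exactly when its inner chain is stopped half mixed. For every $\theta\neq0$, we find the sharp number of replicas that the best ladder needs on high-dimensional product problems. It is exponential in a Rényi divergence, and its exponent is never smaller than that of importance resampling without steering. For Tweedie look-ahead on general data, we show that the same law governs fine-scale rewards and that, at weak tilt, the ladder scales the bias by its mean relative tilt.

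## 1 Introduction

A pretrained diffusion model [18] with output law $p_0$ is often adapted to a new task by sampling the *reward-tilted* distribution

$$\tilde p_\beta(x)=\frac{p_0(x)e^{\beta R(x)}}{Z(\beta)},\qquad Z(\beta)=\mathbb E_{p_0}e^{\beta R}. \tag{1}$$

Tilting each reverse transition by the potential $\mathbb E[e^{\beta R(x_0)}\mid x_t]$ produces this law. That potential is intractable, so it is usually replaced by the exponentiated reward of one predicted clean sample.

Several test-time methods correct the resulting bias by design. They use resampling [17, 10], backtracking [15], an outer Metropolis step [20], or replica exchange across noise levels [11, 19]. For uncorrected guidance of a single trajectory, the bias has been computed in Gaussian models [6]. Bradley and Nakkiran [2] showed that the stochastic sampler doubles the effective strength of classifier-free guidance. Sabour et al. [16] derived importance weights for gradient guidance, and these weights are constant when the look-ahead reward is constant along the probability flow.

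RpCN, introduced by Keller et al. [13], falls outside these analyses. It keeps one trajectory for each tilt in a ladder. Within each denoising step, it alternates pCN updates [5] with exchanges between trajectories, and it uses no importance weights or resampling. Keller et al. bound its error by the errors of the score and the potential, assuming that the output replica follows the single-replica tilted kernel. Their bound does not involve the ladder, although their ablation finds that the ladder strongly affects accuracy. We therefore ask:

*Which distribution does RpCN sample with plug-in potentials, and can a temperature ladder correct it?*

### 1.1 Our Contribution

We show that the exchanges steer the population by a permanent (Section 3). From this we derive the limiting output law for every ladder and every number of pCN updates (Theorem 4.1). For a fully mixed inner chain, the result holds in total variation for all bounded measurable rewards. For smooth rewards, it gives a parameter rule, $(1-\lambda^2)^M=1/4$, under which RpCN with flow-map look-ahead is consistent.

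Away from this rule, we determine the sharp replica threshold over all ladders (Theorem 4.3). Propositions 4.4 and 4.5 treat Tweedie look-ahead without symmetry.

The permanent is familiar from the infinite-swapping limit of parallel tempering [7], where the product target is preserved. In our setting that limit is the single case $\theta=0$.

## 2 Background

In this section we fix the diffusion model, the look-ahead rewards, and the algorithm.

### 2.1 Diffusion Models

Let $p_0=p_{\rm data}*\mathcal N(0,\sigma_0^2I)$ on $\mathbb R^d$, where $p_{\rm data}$ has compact support and $\sigma_0>0$. For $0\le s\le S$, write

$$p_s=p_0*\mathcal N(0,sI),\qquad v_s=\nabla\log p_s .$$

The noise levels are $s_t=\varphi(t/T)$, where $\varphi:[0,1]\to[0,S]$ is a $C^2$ bijection with $\varphi'>0$. A subscript $t$ abbreviates $s_t$, and $\delta_t=s_{t+1}-s_t$. The sampler starts from $\mathcal N(0,(\sigma_0^2+S)I)$ and uses the Gaussian transitions

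$$\hat P_t(x,\cdot)=\mathcal N\big(x+\delta_tv_{t+1}(x),\,\delta_tI\big).$$

Scores are exact throughout.

### 2.2 Look-Ahead Rewards

The reward $R$ is measurable with values in $[0,R_{\max}]$. A noisy state is scored by a look-ahead reward $r_s$ of one of two kinds.

- **Tweedie look-ahead**, used in [13], is $r_s=R\circ m_s$, where $m_s(x)=x+sv_s(x)=\mathbb E[x_0\mid x_s=x]$.
- **Flow-map look-ahead** [16] is $r_s=R\circ\Phi_s$. Here $\Phi_s$ follows the probability flow $dx/ds=-\frac12v_s(x)$ from level $s$ to level $0$, and pushes $p_s$ to $p_0$.

In both cases $r_0=R$. We measure how much the look-ahead changes along the flow by

$$\mathcal V=\text{the length in }L^1(p_0)\text{ of the curve }s\mapsto r_s\circ\Phi_s^{-1},\quad 0\le s\le S .$$

Flow-map look-ahead always has $\mathcal V=0$. Section 5.1 gives cases in which Tweedie look-ahead does too.

### 2.3 RpCN

Fix a ladder $0\le\beta_0<\dots<\beta_K=\beta$ with $\beta>0$ and $N=K+1$ rungs. The case $K=0$ is a single chain at tilt $\beta$.

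At step $t$, each replica draws $x^{(k)}=\mu^{(k)}+\sqrt{\delta_t}\,\xi^{(k)}$ from its transition $\hat P_t$. The following sweep is then repeated $M\ge1$ times, with a common step size $\lambda\in(0,1]$.

1. For each $k$, propose $\hat\xi=\sqrt{1-\lambda^2}\,\xi^{(k)}+\lambda\zeta$ with $\zeta\sim\mathcal N(0,I)$. Accept the resulting state $\hat x$ with probability $1\wedge\exp\{\beta_k[r_t(\hat x)-r_t(x^{(k)})]\}$.
2. For $k=0,\dots,K-1$, exchange the pairs $(\mu,\xi)$ on rungs $k$ and $k+1$ with probability $1\wedge\exp\{(\beta_{k+1}-\beta_k)[r_t(x^{(k)})-r_t(x^{(k+1)})]\}$.

The same procedure is applied to the initial Gaussian at $t=T$. The output is the final state on rung $K$, and we denote its law by $\hat q_T$.

## 3 The Permanent Law

In Section 3.1 we describe what the exchanges do in one denoising step. In Section 3.2 we define the law that they produce at the end of sampling.

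### 3.1 The Permanent Potential

An exchange moves a mean together with its residual. We may therefore regard the population as $N$ fixed *lineages* $\mathbf x=(x^0,\dots,x^K)$ that trade rungs. Let $\pi(i)$ be the rung of lineage $i$. Both moves of a sweep preserve the measure

$$\prod_i\hat P_t(x^i_{t+1},dx^i)\,e^{\beta_{\pi(i)}r_t(x^i)} \tag{2}$$

on pairs $(\mathbf x,\pi)$. By $M=\infty$ we mean idealized mixing, that is, an exact draw from (2) after normalization.

Summing (2) over $\pi$ shows that, when $M=\infty$, the lineages move by the product kernel tilted by

$$H_t(\mathbf x)=\frac1{N!}\sum_\pi\prod_ie^{\beta_{\pi(i)}r_t(x^i)}=\frac1{N!}\operatorname{per}\big[e^{\beta_kr_t(x^i)}\big]_{i,k}. \tag{3}$$

Given $\mathbf x$, the assignment $\pi$ has the *Gibbs law*, which is proportional to its summand in (3). Note that $1\le H_t\le e^b$ with $b=R_{\max}\sum_k\beta_k$. The single-replica kernel of [13, Assumption A.1] corresponds to $K=0$. For $K\ge1$, every lineage is steered by the whole ladder.

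### 3.2 The Output Law

Define the *mixing exponent*

$$\theta=1-2(1-\lambda^2)^{M/2},\qquad\text{with }\theta=1\text{ for }M=\infty .$$

Here $(1-\lambda^2)^{M/2}$ is the correlation between the initial and final residuals when all proposals are accepted. For $\theta\in[-1,1]$, let

$$\Pi_\theta(x^{(0)},\dots,x^{(K)})\;\propto\;H_0(x^{(0)},\dots,x^{(K)})^{\theta}\prod_{k=0}^K\tilde p_{\beta_k}(x^{(k)}), \tag{4}$$

and let $q_\theta$ be its last marginal. Equivalently, draw lineages from the law proportional to $p_0^{\otimes N}H_0^{1+\theta}$ and assign rungs by the Gibbs law.

**Proposition 3.1.** *For every ladder:*

1. *$q_0=\tilde p_\beta$. The ratio $q_\theta/\tilde p_\beta$ is a strictly increasing function of $R$ if $\theta>0$, and a strictly decreasing one if $\theta<0$.*
2. *If $K=0$, then $q_\theta=\tilde p_{(1+\theta)\beta}$.*
3. *$q_1=\sum_j\mathbb P(\pi(K)=j)\,\tilde p_{\beta+\beta_j}$, where $\pi$ is a random permutation with weight $\prod_kZ(\beta_k+\beta_{\pi(k)})$.*

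*Proof.* The function $H_0$ is strictly increasing in each reward, which gives the first claim. The second is (4) with $H_0=e^{\beta R}$. For the third, expand $H_0$ in (4) and integrate each term. ∎

## 4 Theoretical Analysis

In this section we show that $q_\theta$ is the output law of RpCN, and then determine when a ladder can bring it close to the target. All proofs are in Appendix A. We call $R$ *regular* if it is $C^2$ with bounded first and second derivatives and its level sets have Lebesgue measure zero.

**Theorem 4.1.** *There are $C,c>0$, depending only on $p_0$, $R_{\max}$ and the ladder, such that the following hold for either look-ahead.*

*(a) If $M=\infty$, then for every measurable reward with values in $[0,R_{\max}]$,*
$$\limsup_{T\to\infty}\mathrm{TV}(\hat q_T,q_1)\le C\big(\sqrt{\mathcal V}+S^{-c}\big).$$

*(b) If $M<\infty$ and $R$ is regular, then $\hat q_T$ converges weakly to a law $\hat q_\infty$ with*
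$$\mathrm{TV}(\hat q_\infty,q_\theta)\le C\big(\sqrt{\mathcal V}+S^{-c}\big).$$

The exponent arises as follows. The pCN updates supply the fraction $(1+\theta)/2$ of the drift $\nabla\log H$. Seen along the probability flow, the reverse process is a Langevin diffusion, and an added drift $\nabla\log L$ multiplies its equilibrium density by $L^2$.

Combining the theorem with Proposition 3.1 gives a consistency criterion.

**Corollary 4.2.** *Suppose that $\mathcal V=0$, and let $T\to\infty$ and then $S\to\infty$. For a regular reward and any ladder, the output converges weakly to $\tilde p_\beta$ if and only if*
$$(1-\lambda^2)^M=\tfrac14 .$$
*More mixing gives a strictly higher mean reward than $\tilde p_\beta$, and less mixing a strictly lower one. For any bounded measurable reward, one fully mixed chain run at tilt $\beta/2$ converges to $\tilde p_\beta$ in total variation.*

When $\theta\ne0$, one might hope that a well-designed ladder makes the bias small. To quantify this, let

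$$D_\alpha=\frac1{\alpha-1}\log\frac{Z(\alpha\beta)}{Z(\beta)^\alpha},\qquad D_1=D_{\rm KL}(\tilde p_\beta\|p_0),$$

be the Rényi divergences of $\tilde p_\beta$ from $p_0$.

**Theorem 4.3.** *Let $p_0$ be the $d$-fold product of a fixed one-dimensional law. Let $R(x)=\sum_{j=1}^d\phi(x_j)$, where $\phi$ takes values in $[0,1]$ and is not almost surely constant. Fix $\beta>0$, $\theta\in[-1,1]\setminus\{0\}$ and $\varepsilon>0$, and put*
$$D^*=D_{\max\{1,\,1+\theta\}} .$$
*As $d\to\infty$:*

*(a) If $\log N\le(1-\varepsilon)D^*$, then $\mathrm{TV}(q_\theta,\tilde p_\beta)\to1$ for every choice of ladders.*

*(b) If $\log N\ge(1+\varepsilon)D^*$, then $\mathrm{TV}(q_\theta,\tilde p_\beta)\to0$ provided that $\beta_0,\dots,\beta_{K-1}$ are close enough to zero.*

Importance resampling from unsteered samples has threshold $e^{D_1}$ [3]. Over-mixed RpCN therefore needs exponentially more replicas than a method that does no steering. Since $D_2/D_1\to2$ as $\beta\to0$, at small per-coordinate tilt the fully mixed sampler needs about the square of that number. At $\theta=0$, one replica suffices.

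The last two results concern Tweedie look-ahead on arbitrary data, with no condition on $\mathcal V$ or $S$.

**Proposition 4.4 (Fine-scale rewards).** *Let $M<\infty$ and $R(x)=\phi(x/\ell)$, where $\phi$ is regular and $\mathbb Z^d$-periodic. With Tweedie look-ahead, the laws of the reward under $\hat q_\infty$ and under $q_\theta$ have the same weak limit as $\ell\to0$.*

**Proposition 4.5 (Weak tilts).** *Fix $T$, let $M=\infty$, and use either look-ahead. Write $\beta_k=\omega_k\beta$ with the $\omega_k$ fixed, and let $\bar\omega$ be their mean. Let $\hat p$ be the unsteered output law, let $\hat p_\beta\propto\hat p\,e^{\beta R}$, and let $\hat q_T^{\,\rm single}$ be the output law for $K=0$. As $\beta\to0$,*
$$\hat q_T-\hat p_\beta=\bar\omega\,\big(\hat q_T^{\,\rm single}-\hat p_\beta\big)+O(\beta^2)\,\hat p ,$$
*uniformly in space.*

In particular, if the single chain has a nonzero first-order bias, the ladder multiplies its KL error by $\bar\omega^2+o(1)$. This gain occurs even though every inner chain is already fully mixed.

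## 5 Worked Examples

In this section we evaluate the formulas in concrete cases. All numbers come from closed-form expressions.

### 5.1 Symmetric Data

Suppose that $p_{\rm data}$ is invariant under reflection in $a^\perp$ for each $a$ in some set of unit vectors. Suppose also that $R(x)$ depends only on the signs of the numbers $\langle a,x\rangle$.

By symmetry, the flow preserves each hyperplane $a^\perp$, and hence each sign. The map $m_s$ also preserves the signs. It commutes with the reflections and has positive definite Jacobian, so if $x'\ne x$ is the reflection of $x$, then
$$0<\langle m_s(x)-m_s(x'),\,x-x'\rangle=4\langle a,m_s(x)\rangle\langle a,x\rangle .$$
Thus Tweedie look-ahead has $\mathcal V=0$. Examples include:

- functions of direction, for rotation-invariant data;
- functions of the sign pattern, for sign-symmetric data;
- functions of the coordinate ranking, for exchangeable data.

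Take $R=\mathbf 1\{x_1>0\}$, $e^\beta=4$ and $M=\infty$. Proposition 3.1 gives the following limiting success rates for all data symmetric in $x_1$.

| Law | Success rate |
|---|---|
| Target $\tilde p_\beta$ | $4/5=0.800$ |
| Ladder $(\beta)$ | $16/17\approx0.941$ |
| Ladder $(0,\beta)$ | $52/59\approx0.881$ |
| Ladder $(0,\beta/2,\beta)$ | $97/110\approx0.882$ |
| Single chain at $\beta/2$ | $4/5=0.800$ |

### 5.2 Reported Hyperparameters

The synthetic experiment of [13] uses $\lambda=0.5$ and $M=9$, so $\theta\approx0.45$. Half mixing at $M=9$ corresponds to $\lambda\approx0.378$.

Its ladder $\beta_k=\beta(k/K)^2$ has $\bar\omega=(2K+1)/(6K)$. By Proposition 4.5, two, three and four replicas reduce the weak-tilt KL error by factors of about $4$, $5.8$ and $6.6$. No number of replicas on this ladder gives more than $9$. This agrees qualitatively with the large gain from tempering reported in [13], although that experiment is not run in the weak-tilt limit.

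## 6 Conclusion

With a look-ahead that is constant along the probability flow, RpCN samples its intended product target reweighted by a power of a permanent. The power vanishes exactly at half mixing. Otherwise, on product problems, the best ladder needs exponentially many replicas.

The results assume exact scores and steering at every step. Theorem 4.1 is asymptotic and its constants depend exponentially on $b$, so it is not an efficiency guarantee. Theorem 4.3 concerns the limiting law. For Tweedie look-ahead outside the symmetric, fine-scale and weak-tilt regimes, we obtain only the bound in terms of $\mathcal V$.

## A Technical Proofs

### A.1 Proof of Theorem 4.1

We first record the consequences of compact support. With $X\sim p_{\rm data}$,
$$v_s(x)=\frac{\mathbb E[X\mid x_s=x]-x}{\sigma_0^2+s}.$$

- All spatial derivatives of $v_s$ are bounded, and $v_s$ and $\partial_sv_s$ grow at most linearly.
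- The maps $\Phi_s$ and $m_s$ have bounded first and second derivatives. Both are local diffeomorphisms. For $m_s$ this follows from $\nabla m_s=\operatorname{Cov}(x_0\mid x_s)/s\succ0$.
- By [1], $p_0$ satisfies a Poincaré inequality $\operatorname{Var}f\le C_P\mathbb E|\nabla f|^2$ with $C_P<\infty$. By convolution, $p_s$ satisfies one with constant $C_P+s$.

The product $p_0^{\otimes N}$ is again a prior of this kind, so the next two lemmas apply to it. They show that steering by a flow-invariant potential produces its square. A third lemma reduces finite $M$ to that situation.

Let $(x_t)$ be the forward noising process, $P_t$ the exact law of $x_t$ given $x_{t+1}$, and $z_t=\Phi_t(x_t)\sim p_0$. Part (ii) below extends to rough functions Nelson's observation [14] that the current velocity is the average of the forward and backward drifts.

**Lemma A.1.** *Uniformly in $t$, as $T\to\infty$:*

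*(i) $\mathbb E\,D_{\rm KL}\big(P_t(x_{t+1},\cdot)\,\|\,\hat P_t(x_{t+1},\cdot)\big)=O(T^{-2})$.*

*(ii) $\mathbb E\big|\mathbb E[G(z_{t+1})-G(z_{t-1})\mid x_t]\big|=o(1/T)$, uniformly over $G$ in any relatively compact subset of $L^2(p_0)$.*

*Proof.* **Step 1: Gaussian kernels.** The gradient in $y$ of $\log(P_t/\hat P_t)(x,y)$ is $v_t(y)-v_{t+1}(x)$. Also, $v_{t+1}(x_{t+1})=\mathbb E[v_t(x_t)\mid x_{t+1}]$. The Gaussian log-Sobolev inequality bounds the quantity in (i) by
$$\tfrac12\delta_t\,\mathbb E|v_t(x_t)-v_{t+1}(x_{t+1})|^2\le\tfrac12\delta_t\,\mathbb E|v_t(x_t)-v_t(x_{t+1})|^2=O(T^{-2}).$$

**Step 2: a bound for all $G$.** Put $\Psi^\pm=\Phi_t^{-1}\circ\Phi_{t\pm1}$ and $y^\pm=\Psi^\pm(x_{t\pm1})$, so that $z_{t\pm1}=\Phi_t(y^\pm)$. Since $\delta_t\asymp1/T$ and $\delta_t-\delta_{t-1}=O(T^{-2})$,
$$\nabla\Psi^\pm=I+O(1/T),\qquad\Psi^\pm(x)=x\pm\tfrac12\delta_tv_t(x)+O\big(T^{-2}(1+|x|)\big).$$
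For either map $\Psi$ and $Y\sim\mathcal N(a,\delta I)$, a change of variables and Gaussian integration by parts give
$$\begin{aligned}
D_{\rm KL}\big(\operatorname{Law}\Psi(Y)\,\|\,\mathcal N(\Psi(a),\delta I)\big)
&=\mathbb E\big[\operatorname{tr}(\nabla\Psi(Y)-I)-\log\det\nabla\Psi(Y)\big]\\
&\quad+\frac{\mathbb E|\Psi(Y)-\Psi(a)-(Y-a)|^2}{2\delta}=O(T^{-2}).
\end{aligned}$$

Given $x_t=x$, the law of $x_{t+1}$ is $\mathcal N(x,\delta_tI)$. By (i), the law of $x_{t-1}$ may be replaced by $\mathcal N(x+\delta_{t-1}v_t(x),\delta_{t-1}I)$ at a cost $O(T^{-2})$ in mean squared Hellinger distance. Hence the conditional laws of $y^+$ and $y^-$ are both within $O(T^{-2})$, in this sense, of
$$\mathcal N\big(x+\tfrac12\delta_tv_t(x),\,\delta_tI\big).$$

For the Hellinger distance $d_H$, we have $|\int G\,d(\mu-\nu)|\le C\,d_H(\mu,\nu)\,(\int G^2\,d(\mu+\nu))^{1/2}$. Since $z_{t\pm1}\sim p_0$, Cauchy–Schwarz bounds the quantity in (ii) by $C\|G\|_{L^2(p_0)}/T$.

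**Step 3: smooth $G$.** For $G\in C_c^\infty$, the function $g(s,x)=G(\Phi_s(x))$ is smooth, has compact support, and satisfies $\partial_sg=\frac12v\cdot\nabla g$. The forward and reverse generators therefore agree on it:
$$(\partial_s+\tfrac12\Delta)g=(-\partial_s+v\cdot\nabla+\tfrac12\Delta)g .$$
This common function is bounded and Lipschitz. Dynkin's formula in each direction shows that the quantity in (ii) is $O(T^{-3/2})$.

Finally, cover the relatively compact set by finitely many small balls with centres in $C_c^\infty$, and apply Step 2 to the remainders. ∎

**Lemma A.2.** *Let $L_s$ be measurable potentials with values in $[1,e^b]$, and let $\mathcal W$ be the length of $s\mapsto L_s\circ\Phi_s^{-1}$ in $L^1(p_0)$. Put $A=e^{2b}$. Start from a law $\nu_T\le Ap_T$ and apply the kernels $\hat Q_t(x,dy)\propto\hat P_t(x,dy)L_t(y)$. The final law $\hat\nu_0$ satisfies*
$$\limsup_{T\to\infty}\mathrm{TV}\Big(\hat\nu_0,\ \frac{p_0L_0^2}{\int p_0L_0^2}\Big)\le C_b\Big(\sqrt{\mathcal W}+(1+S/C_P)^{-1/(2A)}\Big).$$

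*Proof.* We may assume $\mathcal W\le1$. We first use the kernels $Q_t\propto P_tL_t$, with final law $\nu_0$.

**Step 1: an almost invariant family.** Let $J_t$ be the law of $(x_{t+1},x_t)$ under the forward process, weighted by $L_{t+1}(x_{t+1})L_t(x_t)$ and left unnormalized. Define
$$a_t^\pm=p_tL_t\,\mathbb E[L_{t\pm1}(x_{t\pm1})\mid x_t=\cdot\,],\qquad\text{so that }p_t\le a_t^\pm\le Ap_t .$$
The marginals of $J_t$ are $a_{t+1}^-$ and $a_t^+$, and its conditional law of $x_t$ given $x_{t+1}$ is $Q_t$.

The curve $G_s=L_s\circ\Phi_s^{-1}$ has finite length and uniformly bounded values, so its range is relatively compact in $L^2(p_0)$. By Lemma A.1(ii),
$$e_t:=\|a_t^+-a_t^-\|_1\le e^b\big(\|G_{t+1}-G_t\|_{L^1(p_0)}+\|G_t-G_{t-1}\|_{L^1(p_0)}\big)+o(1/T).$$
Hence
$$E:=\sum_{t=1}^{T-1}e_t\le2e^b\mathcal W+o(1).$$

Set $\rho_T=\nu_T/a_T^-$ and $\rho_t=\mathbb E_{J_t}[\rho_{t+1}(x_{t+1})\mid x_t]$. Then $0\le\rho_t\le A$ and $(\rho_{t+1}a_{t+1}^-)Q_t=\rho_ta_t^+$. Markov kernels contract $L^1$, so
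$$\|\nu_0-\rho_0a_0^+\|_1\le AE. \tag{5}$$

**Step 2: contraction.** This step combines a Poincaré estimate of the kind used for the proximal sampler [4] with a bounded-perturbation argument [12]. Write $V(\rho;\mu)=\min_{\kappa\in[0,A]}\int(\rho-\kappa)^2d\mu$. The weights in $J_t$ are at least one, so
$$V(\rho_{t+1};a_{t+1}^-)-V(\rho_t;a_t^+)=\int\big(\rho_{t+1}(x_{t+1})-\rho_t(x_t)\big)^2dJ_t\ \ge\ \mathbb E\operatorname{Var}\big(\rho_{t+1}(x_{t+1})\mid x_t\big).$$

The function $f(y)=\mathbb E\rho_{t+1}(y+\sqrt{\delta_t}\zeta)$ satisfies $|\nabla f(y)|^2\le\operatorname{Var}(\rho_{t+1}(x_{t+1})\mid x_t=y)/\delta_t$. The law of total variance and the Poincaré inequality for $p_t$ give
$$V(\rho_{t+1};p_{t+1})\le\frac{C_P+s_{t+1}}{\delta_t}\,\mathbb E\operatorname{Var}\big(\rho_{t+1}(x_{t+1})\mid x_t\big).$$
Using $a_{t+1}^-\le Ap_{t+1}$, we obtain
$$V(\rho_t;a_t^+)\le\Big(1-\frac{\delta_t}{A(C_P+s_{t+1})}\Big)V(\rho_{t+1};a_{t+1}^-).$$
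Also $V(\rho_t;a_t^-)\le V(\rho_t;a_t^+)+A^2e_t$. Iterating yields
$$V(\rho_0;a_0^+)\le A^3(1+S/C_P)^{-1/A}+A^2E+o(1).$$

Next, $z_1-z_0\to0$ in probability, and both variables have law $p_0$. Approximating $G_0$ by continuous functions gives $\mathbb E|G_0(z_1)-G_0(z_0)|\to0$. Therefore $\|a_0^+-p_0L_0^2\|_1\le e^b\mathcal W+o(1)$.

Together with (5) and Cauchy–Schwarz, these estimates place $\nu_0$ within the claimed distance of a multiple of $p_0L_0^2$. Normalizing that multiple at most doubles the $L^1$ distance.

**Step 3: Gaussian kernels.** We use an inequality from Step 2 of the proof in [13, Appendix A.1]:
$$D_{\rm KL}(Q_t\|\hat Q_t)\le e^bD_{\rm KL}(P_t\|\hat P_t).$$
It follows from the chain rule by conditioning on an event whose conditional probability is $L_t/e^b$.

When an unflagged path of the $Q$-chain reaches level $0<t<T$, flag it with probability $(1-a_t^-/a_t^+)_+$. By induction, the unflagged part of the law of $x_t$ is at most $Aa_t^-\le A^2p_t$. The total probability of a flag is at most $AE$.

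Consider the hybrid chain that uses $Q_t$ until it is flagged and $\hat Q_t$ afterwards. It is within total variation $AE$ of the $Q$-chain. By the chain rule and Lemma A.1(i), its KL divergence from the $\hat Q$-chain with the same flag rule is $O(1/T)$. Thus $\mathrm{TV}(\nu_0,\hat\nu_0)\le AE+o(1)$. ∎

**Lemma A.3.** *Let $M<\infty$, let $R$ be regular, and put $\gamma=(1+\theta)/2$. In the time variable $\tau=S-s$, the lineages converge weakly to the solution of*
$$dX^i=\big(v_s(X^i)+\gamma\nabla_i\log H_s(\mathbf X)\big)\,d\tau+dW^i. \tag{6}$$
*In the joint limit, the final assignment has the Gibbs law given the final positions.*

*Proof.* The initial law does not depend on $T$. Write $\varrho=\sqrt{1-\lambda^2}$, so that $\gamma=1-\varrho^M$.

**Step 1: one denoising step.** Condition on the positions and the assignment $\pi_0$ before a step of variance $\delta$. Let $\xi_j^i$ and $\pi_j$ be the residuals and the assignment after $j$ sweeps. Let $\Gamma$ be the transition matrix of one pass of exchanges with the rewards frozen at $r_t(\mu^i)$. It preserves the corresponding Gibbs law.

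Couple the sweeps to a reference system that accepts every pCN proposal and exchanges according to $\Gamma$. In the reference system, the residuals are standard Gaussian and independent of the assignments. The two systems agree with probability $1-O(\sqrt\delta)$, because $r_t$ is Lipschitz. In both, the residuals are bounded by the sum of the norms of the Gaussian draws.

We expand the rejection probability as in [9]. Put $w=\nabla r_t(\mu^i)$ and $U=\hat\xi-\xi_{j-1}^i$. The $j$th proposal for lineage $i$ is rejected with probability
$$\sqrt\delta\,\beta_{\pi_{j-1}(i)}(-w\cdot U)_++O\big(\delta(1+|\hat\xi|^2+|\xi_{j-1}^i|^2)\big).$$
In the reference system $U\sim\mathcal N(0,2(1-\varrho)I)$, so $-\mathbb E[U(-w\cdot U)_+]=(1-\varrho)w$. By Cauchy–Schwarz, evaluating the leading term in the reference system costs $o(\sqrt\delta)$. Hence
$$\mathbb E\xi_j^i=\varrho\,\mathbb E\xi_{j-1}^i+\sqrt\delta\,(1-\varrho)\,\mathbb E^\Gamma_{\pi_0}[\beta_{\pi_{j-1}(i)}]\,w+o(\sqrt\delta).$$

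The increment of $\mathbf x$ therefore has mean $\delta(v+u+o(1))$, covariance $\delta(I+o(1))$, and centred fourth moment $O(\delta^2)$, where
$$u^i=\sum_{j=1}^M(1-\varrho)\varrho^{M-j}\,\mathbb E^\Gamma_{\pi_0}[\beta_{\pi_{j-1}(i)}]\,\nabla r_s(x^i).$$
The $o(1)$ terms are bounded and vanish locally uniformly. Since $\Gamma$ preserves the Gibbs law, the Gibbs average of $u$ over $\pi_0$ is $\bar u=\gamma\nabla\log H_s$, up to an error of the same kind.

**Step 2: averaging.** These moment estimates give tightness. By the martingale central limit theorem [8, Chapter 7], every subsequential limit solves the unsteered reverse equation with a bounded adapted drift added. By Girsanov's theorem, its marginals are absolutely continuous. The level sets of $r_s$ are null, so at each time the $N$ look-ahead rewards are almost surely distinct.

Fix $\eta>0$. There is thus a compact set $\mathcal K$ of pairs $(s,\mathbf x)$ with distinct rewards such that, for large $T$ along the subsequence, the expected time spent outside $\mathcal K$ is at most $\eta$.

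On $\mathcal K$, an exchange that moves the larger reward to the larger tilt is always accepted. Any other exchange is rejected with probability bounded below. With probability bounded below, $K$ passes therefore perform a bubble sort and end at the sorted assignment. So $\Gamma$ is geometrically ergodic, uniformly on $\mathcal K$.

Divide the steps into blocks of fixed length $n$. As $T\to\infty$, the positions freeze within each block and the assignments follow $\Gamma^M$. For a block starting in $\mathcal K$, the block average of $u-\bar u$ has $L^1$ norm at most $C_{\mathcal K}n^{-1/2}+o(1)$. The other blocks contribute $O(\eta)$ in total.

Letting $T\to\infty$, then $n\to\infty$, then $\eta\to0$ identifies the added drift as $\bar u$. Equation (6) has Lipschitz coefficients, so the limit is unique. Applying the same ergodicity to the last block gives the final assignment. ∎

*Proof of Theorem 4.1.* **Initial law.** Let $\mathcal N$ be the initial Gaussian law of all $N$ lineages, and number the lineages uniformly at random. The joint law of positions and assignment is then dominated by its product with $\exp\sum_i\beta_{\pi(i)}r_T(x^i)$, which is an invariant measure of the sweeps. After stage $T$, the lineages therefore have law $g\mathcal N$ with $g\le e^b$. This also holds for $M=\infty$.

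By convexity, $D_{\rm KL}(p_S^{\otimes N}\|\mathcal N)=O(1/S)$. So, at a total variation cost $O(S^{-1/2})$, we may replace the initial law by the normalization of $g\,p_S^{\otimes N}$. For large $S$, this law is at most $Ap_S^{\otimes N}$. Bounded $S$ is absorbed into $C$.

**Part (a).** By Section 3.1, the lineages form the chain of Lemma A.2 with $L=H$. Since $H$ is a Lipschitz function of the $N$ look-ahead rewards, $\mathcal W\le C\mathcal V$. The final lineages are thus within the stated distance of the law proportional to $p_0^{\otimes N}H_0^2$. Assigning rungs by the Gibbs law gives (4) with $\theta=1$.

**Part (b).** Consider the chain of Lemma A.2 with $L=H^\gamma$. By Gaussian integration by parts, its increments have mean $\delta(v+\gamma\nabla\log H+o(1))$. They have covariance $\delta(I+o(1))$ and centred fourth moment $O(\delta^2)$. It therefore also converges weakly to (6).

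Total variation is lower semicontinuous under weak convergence. Lemma A.2 thus bounds the distance between the final law of (6) and the law proportional to $p_0^{\otimes N}H_0^{2\gamma}$. Since $2\gamma=1+\theta$, Lemma A.3 completes the proof. ∎

### A.2 Proof of Theorem 4.3

**Step 1: the density ratio.** Put $\alpha=1+\theta$ and drop the factor $1/N!$ from $H_0$. Regard it as a function of the reward $r\in[0,d]$ of one lineage and the positions $\mathbf y$ of the others:
$$H(r,\mathbf y)=\sum_ke^{\beta_kr}g_k(\mathbf y),$$
where $g_k$ is the permanent with that lineage and rung $k$ deleted. The function $f_{\mathbf y}(r)=\log H(r,\mathbf y)$ is convex, with slope in $[0,\beta]$.

In Steps 1–3, expectations are under independent draws from $p_0$. Expanding the permanent along rung $K$ gives
$$\mathcal Z:=\mathbb EH^\alpha=N\,\mathbb E\big[e^{\beta R(x)}g_K(\mathbf y)H^\theta\big].$$
Under $\Pi_\theta$, the output $x$ and the randomly ordered remaining states $\mathbf y$ have density
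$$Ne^{\beta R(x)}g_K(\mathbf y)\,H(R(x),\mathbf y)^\theta/\mathcal Z \tag{7}$$
with respect to $p_0^{\otimes N}$. Hence $q_\theta=F(R)\,\tilde p_\beta$, where
$$F(r)=\frac{NZ(\beta)}{\mathcal Z}\,\mathbb E\big[g_K(\mathbf y)H(r,\mathbf y)^\theta\big].$$

Let $\bar r\in(0,1)$ be the mean of $R/d$ under $\tilde p_\beta$. Cramér's theorem gives a constant $C$ such that, for every small $\eta>0$ and all large $d$,
$$\tilde p_\beta\big(R\ge d(\bar r+\eta)\big)\ge e^{-C\eta^2d},\qquad\tilde p_\beta\big(R\le d(\bar r-\eta)\big)\ge e^{-C\eta^2d}. \tag{8}$$
The set $\mathcal I=\{|R-d\bar r|\le\eta d/2\}$ has $\tilde p_\beta(\mathcal I)\to1$. For (a), it suffices to show that $q_\theta(\mathcal I)\to0$ for some $\eta>0$. Note that $D^*$ is a positive multiple of $d$.

**Step 2: part (a) for $\theta>0$.** We have $H\ge e^{\beta R(x)}g_K$ and $H\ge H(0,\mathbf y)$. These give
$$\mathcal Z\ge NZ(\alpha\beta)\,\mathbb Eg_K^\alpha,\qquad\mathcal Z\ge\mathbb EH(0,\mathbf y)^\alpha .$$
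By Hölder's inequality,
$$F(0)\le\frac{NZ(\beta)}{\mathcal Z}\,(\mathbb Eg_K^\alpha)^{1/\alpha}\big(\mathbb EH(0,\mathbf y)^\alpha\big)^{\theta/\alpha}\le\big(Ne^{-D_\alpha}\big)^{\theta/\alpha}\le e^{-c_1d},$$
where $c_1>0$ does not depend on the ladder.

The function $F$ is increasing, and $F(R)$ has mean one under $\tilde p_\beta$. By (8), $F(d(\bar r+\eta))\le e^{C\eta^2d}$. Also, $F$ is a mixture of log-convex functions and is therefore log-convex. Interpolating between $0$ and $d(\bar r+\eta)$, with $\bar r+\eta\le1$, gives
$$q_\theta(\mathcal I)\le F\big(d(\bar r+\eta/2)\big)\le\exp\big(-c_1\eta d/2+C\eta^2d\big).$$
This tends to zero for small $\eta$.

**Step 3: part (a) for $\theta<0$.** Put $r_*=d(\bar r-\eta)$, and call $\mathbf y$ *steep* if $f_{\mathbf y}'(r_*)\ge\sqrt\eta$. By (7), the conditional law of $x$ given $\mathbf y$ is proportional to $\tilde p_\beta\,e^{\theta f_{\mathbf y}(R)}$.

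If $\mathbf y$ is steep, then $f_{\mathbf y}(R)\ge f_{\mathbf y}(r_*)+\eta^{3/2}d/2$ on $\mathcal I$. By (8), the conditional normalizing constant is at least $e^{\theta f_{\mathbf y}(r_*)-C\eta^2d}$. The conditional probability of $\mathcal I$ is thus at most
$$\exp\big(-|\theta|\eta^{3/2}d/2+C\eta^2d\big).$$

If $\mathbf y$ is not steep, then $f_{\mathbf y}(R)-f_{\mathbf y}(0)\le(\sqrt\eta+2\beta\eta)d$ on $\mathcal I$. The density (7) is at most $NH^\alpha/\mathcal Z$, and $\mathcal Z\ge\mathbb EH(0,\mathbf y)^\alpha$ with $0\le\alpha<1$. Such $\mathbf y$ contribute at most
$$Ne^{(\sqrt\eta+2\beta\eta)d}\,p_0(\mathcal I)\le Ne^{-D_1+(\sqrt\eta+3\beta\eta)d},$$
where we used $D_1=\beta d\bar r-\log Z(\beta)$. Both contributions tend to zero for small $\eta$.

**Step 4: part (b).** For fixed $d$ and $N$, the law $q_\theta$ is continuous in the ladder. It is therefore enough to treat $\beta_0=\dots=\beta_{K-1}=0$. Put $w=\tilde p_\beta/p_0$ and
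$$U=\frac1N\Big(w(x)+\sum_{k<K}w(y^k)\Big),\qquad(x,\mathbf y)\sim\tilde p_\beta\otimes p_0^{\otimes K}.$$
Then $\Pi_\theta$ has density $U^\theta/\mathbb EU^\theta$ with respect to this product law. It suffices to prove that $U^\theta\to1$ in $L^1$.

We truncate as in [3], at $B=(Ne^{D_1})^{1/2}$. Since $D^*\ge D_1$, the law of large numbers gives
$$\mathbb E_{p_0}[w\mathbf 1_{w>B}]=\tilde p_\beta(w>B)\to0 .$$
The truncated average over $\mathbf y$ has variance at most $B/N\to0$, and $w(x)\le B$ with probability tending to one. Hence $U\to1$ in probability.

If $\theta<0$, symmetry gives $\mathbb EU^{-1}=1$. Scheffé's lemma and $|U^\theta-1|\le|U^{-1}-1|$ then give the claim.

If $\theta>0$, subadditivity and Jensen's inequality give
$$\mathbb EU^\theta\le(e^{D_\alpha}/N)^\theta+1\to1,$$
and Fatou's and Scheffé's lemmas give the claim. ∎

### A.3 Proof of Proposition 4.4

Write $H_s(\mathbf x)=\mathsf H(\mathbf U)$, where $U^i=m_s(x^i)/\ell$ and $\mathsf H$ is the periodic permanent built from $\phi$.

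The process $m_s(X^i)$ is a martingale under the unsteered reverse equation. Apply Itô's formula to (6), and measure time in units of $\ell^2$:
$$dU^i=\gamma(J^i)^2\nabla_i\log\mathsf H(\mathbf U)\,d\tau'+J^i\,dW^i,\qquad J^i=I+s\nabla v_s(X^i).$$
During the last $n$ units of this time, $\|J^i-I\|\le Cn\ell^2$ everywhere.

Fix $n$. By Gronwall's inequality, the terminal $\mathbf U$ is then within $o(1)$ in $L^2$ of the solution of
$$d\mathbf U=\gamma\nabla\log\mathsf H(\mathbf U)\,d\tau'+d\mathbf W$$
started from the same point at the beginning of this window. On the torus, this diffusion is uniformly ergodic, with invariant density proportional to $\mathsf H^{2\gamma}$.

Since $m_0$ is the identity, letting $\ell\to0$ and then $n\to\infty$ shows that the final $\mathbf X/\ell$ modulo one converges to that invariant law. By the Riemann–Lebesgue lemma, the same limit holds under the law proportional to $p_0^{\otimes N}H_0^{2\gamma}$. The rewards and the Gibbs probabilities are continuous functions on the torus, so the two reward laws have the same limit. ∎

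### A.4 Proof of Proposition 4.5

Take as reference $N$ independent unsteered paths together with a uniform final assignment. By Section 3.1, RpCN has density
$$\frac{\exp\sum_i\beta_{\pi(i)}R(x_0^i)}{H_0(\mathbf x_0)}\ \prod_{t=0}^T\frac{H_t(\mathbf x_t)}{\mathbb E[H_t(\mathbf x_t)\mid\mathbf x_{t+1}]},$$
where the expectation at $t=T$ is unconditional.

Uniformly, $H_t=1+\beta\bar\omega\sum_ir_t(x^i)+O(\beta^2)$. The density is therefore
$$1+\beta\sum_i\big[\bar\omega Y^i+(\omega_{\pi(i)}-\bar\omega)R(x_0^i)\big]+O(\beta^2),$$
where
$$Y^i=\sum_{t=0}^T\big(r_t(x_t^i)-\mathbb E[r_t(x_t^i)\mid x_{t+1}^i]\big).$$

Average over everything except the output. Using $\mathbb EY^i=0$ and $\sum_k(\omega_k-\bar\omega)=0$, we get
$$\frac{\hat q_T}{\hat p}=1+\beta\Big(\bar\omega\,\mathbb E[Y\mid x_0]+(1-\bar\omega)(R-\mathbb E_{\hat p}R)\Big)+O(\beta^2).$$
The single chain is the case $\bar\omega=1$. Subtracting $\hat p_\beta/\hat p=1+\beta(R-\mathbb E_{\hat p}R)+O(\beta^2)$ proves the claim. ∎
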